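# Well-Typed Derivations Can Be Hard to Recognise

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a prescriptively typed logic program fulfils the head condition, all its derivations from well-typed queries are well-typed. For other programs, Deransart and Smaus gave a sufficient test: a derivation tree is well-typed if its *type skeleton* is proper. We ask when this test can be improved to an exact one that runs in polynomial time. It can if no function symbol repeats a parameter in its result type. Conversely, fix a signature with integers and lists whose type constructors are all *accessible* (roughly, have no phantom parameters), and a program containing the clause X = X. If one function symbol repeats a parameter in its result type and one clause violates the head condition, then recognising well-typed derivation trees is coNP-hard. For one fixed signature and a one-clause semi-generic program, subject reduction with respect to a given atomic query is EXPTIME-complete. Finally, over integers, lists and pairs, a program with subject reduction for its intended queries computes in O(n) steps an answer for which any fixed program needs Ω(2ⁿ) steps if the type skeleton is to be proper.

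## 1 Introduction

A prescriptive type system allows a logic program to be run without looking at types [11]. The justification is *subject reduction*: resolution never leaves the typed language. It is normally obtained from the *head condition*, which forbids clause heads to specialise the declared type of their predicate [6].

Deransart and Smaus [3] showed how to go further. They replace each clause in the skeleton of a derivation tree by its most general type, and prove that the tree is well-typed if the resulting equations are solvable. Both the head condition and their more liberal *semi-genericity* are ways of ensuring this. However, the test is not exact, and a note in [3] withdraws an earlier claim that it is. The reason is that a variable has one type, whereas the copies of a term substituted for it may have different types.

How far can the test be improved? For *accessible* signatures, which include those made of the usual datatypes, and programs that define equality, we obtain a complete answer, assuming P ≠ NP:

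> An exact polynomial-time test exists if and only if the program fulfils the head condition or no result type repeats a parameter.

The lower bound applies to every offending clause combined with every offending function symbol. We also give two unconditional exponential lower bounds. One concerns the time needed to recognise the queries for which a semi-generic program has subject reduction. The other concerns the length of derivations that pass the test of [3].

The closest earlier results come from functional programming. Typability in ML is EXPTIME-complete [9, 10], because `let` shares a term among occurrences that are typed separately [7]. Here unification has the role of `let`. The ML lower bounds iterate polymorphic functions, whereas our coNP bound has to work with ordinary data and one arbitrary symbol. On the positive side, Henglein [5] solved left-linear semi-unification in polynomial time. This covers the ground case of our test. Logic variables add equations, which are not left-linear inequalities.

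Section 2 fixes the terminology. Section 3 gives the exact test, and Section 4 the lower bounds on testing. Section 5 measures what is lost by relying on type skeletons, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Typed Logic Programming

We use the type system of [3]. **Types** are finite terms built from **constructors** and **parameters** U, V, …. A **signature** has finitely many constructors, function symbols and predicates. A predicate has a declared type (τ₁,…,τₘ); that of = is (U,U). A function symbol has a declared type τ₁,…,τₘ → τ₀, which must be *transparent*: every parameter of τ₁,…,τₘ occurs in the **result type** τ₀.

A **variable typing** Γ assigns one type to each variable. We have Γ ⊢ f(t₁,…,tₘ) : τ₀Θ if Θ is a type substitution and Γ ⊢ tᵢ : τᵢΘ for all i. Atoms are typed in the same way. A query or clause is **well-typed** if a single Γ types all its atoms. All programs consist of well-typed clauses.

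The possible vectors of types of the arguments in a clause are the instances of one vector, its **most general type**. The clause fulfils the **head condition** if the head part of this vector is a variant of the declared type.

We write nil : list(U) and cons : U, list(U) → list(U) as usual, with [t₁,…,tₖ] for lists. Pairs (s,t) have types σ×τ, and tuples are nested pairs. A **list type** is an instance of list(U).

### 2.2 Skeletons and Type Skeletons

A **skeleton** for a program P and a query Q is a finite tree whose root is labelled go ← Q. A node labelled with a clause has one child for each body atom. This child is either a leaf ⊥ or is labelled with a fresh copy of a clause of P for the same predicate.

Equate each body atom with the head of the corresponding child, where there is one. The skeleton is **proper** if these equations have a most general unifier (MGU) θ. Its **node atoms** are the atoms of its labels, instantiated by θ. They are the atoms of the most general derivation tree based on the skeleton.

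**Definition 1.** A proper skeleton is **well-typed** if a single variable typing types all its node atoms. P has **subject reduction** wrt. a set of well-typed queries if all proper skeletons for these queries are well-typed.

For a fixed signature and program P, **Check(P)** is the following problem: given a well-typed query Q and a proper skeleton for P and Q, decide whether the skeleton is well-typed.

A skeleton with n symbols has node atoms of total size 2^{O(n)}. By writing them out and inferring their types, Check(P) can be solved in time 2^{O(n)}.

The **type skeleton** is obtained by replacing the arguments in each label with their types in the most general type of that label, using fresh parameters at each node. Whether it is proper is a unification problem, solvable in polynomial time.

**Theorem 1** ([3], proof of Thm. 8, and Sect. 4.2). *Suppose that a skeleton and its type skeleton are proper, with MGUs θ and Θ. Then there is a Γ such that Γ ⊢ tθ : τΘ for each argument t in the skeleton and the corresponding type τ. In particular, the skeleton is well-typed. If the program fulfils the head condition, all type skeletons are proper.*

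**Example 1.** Declare p with type (U,V) and r with type (list(int), list(list(int))). Take the program p(X,X) and the query

  p((Y,Z), (nil,Y)), r(Y,Z).

Resolving the first atom binds both Y and Z to nil, so the skeleton is well-typed. Its type skeleton equates the types of Y and Z, and is not proper.

### 2.3 Conditions on Signatures

**Definition 2.** A type is **linear** if no parameter occurs in it twice. A signature is **linear** if all its result types are linear.

Argument types and predicate declarations are not restricted. Datatype definitions in the style of ML, including nested ones, give linear signatures. A symbol of type U → U×U is transparent, but its result type is not linear.

**Definition 3.** A constructor K of arity k is **accessible** if there is a finite non-empty set M_K of terms, whose variables are together x₁,…,xₖ, with the following property. For all t ∈ M_K, terms s̄, typings Γ and types ρ,

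  Γ ⊢ t[s̄/x̄] : ρ iff ρ = K(σ₁,…,σₖ), where Γ ⊢ sᵢ : σᵢ for each xᵢ occurring in t.

A signature is **accessible** if it contains 0 : int, nil and cons, and all its constructors are accessible.

**Example 2.** For integers, lists, pairs and disjoint sums, take {0}, {[x₁]}, {(x₁,x₂)} and {inl(x₁), inr(x₂)}. For the nested type t(U) of [3, Sect. 5], take {g(x₁)}. Adding function symbols preserves accessibility.

## 3 An Exact Test for Derivation Trees

### 3.1 When Type Skeletons Are Exact

Example 1 depends on a symbol, nil, whose type is not determined by its arguments. Without such symbols there is nothing to improve.

**Proposition 2.** *Suppose that for each function symbol, every parameter of the result type occurs in an argument type. Then a proper skeleton is well-typed if and only if its type skeleton is proper.*

**Proof.** One direction is Theorem 1. For the other, let θ be the MGU and let Γ type the node atoms. By induction, each term has at most one type under Γ.

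For a label C, give each variable x of C the type of xθ. By induction again, each term t in C then has the type of tθ. This types C, so the resulting argument types form an instance of the most general type of C. Different nodes have disjoint parameters, and hence the instantiations combine into one type substitution. It solves the equations of the type skeleton, because equal terms have equal types. □

### 3.2 Linear Signatures

In general, each occurrence of a subterm needs its own copy of a declaration, and there may be exponentially many occurrences. We avoid listing them by describing unifiability through paths, a technique used for semi-unification in [8] and for unification in [2].

Represent a finite set E of type equations as an acyclic graph, whose nodes we call **points**, with one point for each parameter. A **place** is a pair (n,w) of a point and a word of argument indices. Let ≈ be the least equivalence such that, for all w,

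- (n,iw) ≈ (nᵢ,w) if n is a constructor point with i-th child nᵢ, and
- (n,w) ≈ (n′,w) if n = n′ is an equation of E.

Let L(n) be the set of all w such that (n,w) ≈ (n′,ε) for some constructor point n′.

**Lemma 3.** *E is unifiable if and only if*

1. *constructor points n, n′ with (n,ε) ≈ (n′,ε) carry the same constructor, and*
2. *every L(n) is finite.*

**Proof.** Let Θ be a unifier. The subterm of nΘ at position w, which may be undefined, depends only on the class of (n,w). Both conditions follow.

Conversely, define T(n,w) = K(T(n,w1),…,T(n,wk)) if (n,w) ≈ (n′,ε) for a point n′ carrying the k-ary constructor K. If there is no such point, let T(n,w) be one fixed fresh parameter. This is unambiguous by (1) and gives finite types by (2). Since ≈ is preserved by appending a letter, equivalent places receive the same type.

Let Θ map each parameter point n to T(n,ε). By induction, nΘ = T(n,ε) for every point n. Hence Θ unifies E. □

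**Theorem 4.** *Over a linear signature, Check(P) is solvable in polynomial time for every program P.*

**Proof.** Unification with sharing [12] yields in polynomial time an acyclic graph G whose roots represent the node atoms. It has one vertex per variable, and we keep only vertices reachable from a root. An *occurrence* is a path o starting at a root, and oi denotes its extension by the i-th edge.

*The equations.* For each occurrence o of a function or predicate symbol, take a fresh copy τ₁ᵒ,…,τₘᵒ of its argument types, together with τ₀ᵒ for a function symbol. Within a copy, only parameter points are shared. For each variable x, take a parameter Uₓ. Let E contain τᵢᵒ = Uₓ if oi ends in the variable x, and τᵢᵒ = τ₀^{oi} otherwise. By the typing rules, the skeleton is well-typed if and only if E is unifiable.

Identify each type with its root point, and orient the pairs generating ≈ as follows:

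- (a) (n,iw) → (nᵢ,w), if n is a constructor point of an argument type;
- (b) (nᵢ,w) → (n,iw), if n is a constructor point of a result type;
- (c) (τ₀^{oi},w) → (τᵢᵒ,w);
- (d) (Uₓ,w) → (τᵢᵒ,w), if oi ends in x.

Call (Uₓ,w) a *variable place*. Every other place has at most one successor. Indeed, a constructor point of an argument type admits only (a). The root of a result type admits only (c), and an occurrence has one parent. Any other point of a result type admits only (b), and by linearity it has exactly one incoming edge within that type. The remaining parameters admit no step.

Consequently, a shortest undirected path between two places can contain c′ ← c → c″ only if c is a variable place. Define a *zigzag* as a sequence of segments of the form →\* ←\* that are joined at variable places. Two places are then equivalent if and only if a zigzag connects them.

*Folding.* Define folded points, places, steps and zigzags in the same way, but with one copy of a declaration for each vertex of G, and steps (c), (d) for each edge. There are polynomially many folded points. Every zigzag projects to a folded zigzag.

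Conversely, every folded zigzag is such a projection. To see this, note that a folded step can be lifted so as to end in any prescribed lift of its target. For (a) and (b), stay in the same copy. For (c) and (d), extend the prescribed occurrence by the edge in question. To lift a segment, we therefore choose any lift of its middle place and lift both halves backwards. A variable place has only one lift, so the lifted segments join up.

*The algorithm.* Folded zigzags are the runs of a pushdown system of polynomial size. Its stack holds w above a bottom marker. Its control state is a folded point together with a direction, forwards or backwards. It follows the steps in the current direction. It may turn from forwards to backwards anywhere, and from backwards to forwards only at a point Uₓ. Runs start forwards and end backwards.

Given a pushdown system and a finite set of configurations, one can construct in polynomial time a nondeterministic finite automaton for the configurations from which this set is reachable [1].

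Condition (1) of Lemma 3 fails exactly if a run leads from (n,ε) to (n′,ε), for folded points n and n′ with different constructors. This can be read off from these automata.

For condition (2), fix a folded point n. Consider the words w such that a run leads from (n,w) to some (n′,ε) with n′ a constructor point. They form the union of the sets L(ñ) over the finitely many lifts ñ of n. Thus it suffices to test this language for finiteness, which takes polynomial time given its automaton. □

## 4 Lower Bounds

### 4.1 The Head Condition

In an accessible signature, a query can impose any linear type pattern.

**Lemma 5.** *Let the signature be accessible, and let τ be a linear type with parameters V₁,…,Vₖ. There is a finite non-empty set M(τ) of terms over x₁,…,xₖ such that, for all s̄, Γ and ρ, the following are equivalent:*

1. *Γ ⊢ t[s̄/x̄] : ρ for all t ∈ M(τ);*
2. *ρ = τ[σ̄/V̄] for some σ̄ with Γ ⊢ sᵢ : σᵢ for all i.*

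**Proof.** Put M(Vᵢ) = {xᵢ}. Let M(K(τ₁,…,τₗ)) consist of all terms obtained from a member of M_K by replacing its j-th variable with a member of M(τⱼ), for each j.

By Definition 3, these terms all have type ρ if and only if ρ = K(ρ₁,…,ρₗ) and, for each j, all members of M(τⱼ) have type ρⱼ. Now use induction. The types obtained for different j can be combined because τ is linear. □

We write m_τ(s̄) for the list of the terms t[s̄/x̄] with t ∈ M(τ). In particular, for a ground type ρ, the ground term m_ρ has the type list(ρ) and no other.

**Lemma 6.** *Let the signature be accessible, and let p(t₁,…,tₖ) ← B violate the head condition. Then the declared type of p has a ground instance (ρ₁,…,ρₖ) such that no Γ that types B satisfies Γ ⊢ tᵢ : ρᵢ for all i.*

**Proof.** Let σ̄ be the declared type and σ̄Θ the head part of the most general type. Since Θ is not a renaming on σ̄, it maps a parameter to a non-parameter or identifies two parameters.

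Let Ψ map the parameters of σ̄ into {int, list(int)}. In the first case, choose Ψ to give that parameter a different outermost constructor than Θ does. In the second case, choose Ψ to separate the two parameters. Then σ̄Ψ is not an instance of σ̄Θ. □

This makes precise the common view that the head condition is necessary when queries are unrestricted.

**Proposition 7.** *Over an accessible signature, a program has subject reduction wrt. all well-typed queries if and only if it fulfils the head condition.*

**Proof.** Sufficiency is Theorem 1. For necessity, take a clause and types as in Lemma 6. The query

  p(X₁,…,Xₖ), [X₁] = m_{ρ₁}, …, [Xₖ] = m_{ρₖ}

is well-typed, with Xᵢ : ρᵢ. By Lemma 6, the skeleton that resolves only its first atom, using that clause, is not well-typed. □

### 4.2 Violating the Head Condition

We now make the equations in this query conditional on the satisfiability of a formula. Throughout this subsection, the signature is accessible, and it contains a symbol f : τ₁,…,τₘ → τ₀ such that a parameter U occurs twice in τ₀.

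Let τ° arise from τ₀ by replacing the occurrences of parameters with distinct parameters V₁, V₂, …, where V₁ and V₂ replace two occurrences of U. If ρ is an instance of list(τ°), let ρ·0 and ρ·1 be the types substituted for V₁ and V₂. We extend this notation to binary words. For list types α and β, put

- Node(α,β) = list(τ°) with β for V₂ and α for every other Vᵢ;
- Full₀(α) = α and Full_{h+1}(α) = Node(Full_h(α), Full_h(α)).

For each j ≥ 1, make τⱼ linear in the same manner, choose a term from the set given by Lemma 5, and replace its variables by nil. The resulting ground term sⱼ has the type τⱼ with α for every parameter, whatever the list type α. Define

  node(x,y) = m_{τ°}(x, y, nil, …, nil),  tie = [f(s₁,…,sₘ)].

Under any variable typing, Lemma 5 and the declaration of f give:

- **(N1)** If node(x,y) : ρ, then x : ρ·0 and y : ρ·1. If tie : ρ, then ρ·0 = ρ·1.
- **(N2)** Let α and β be list types. If x : α and y : β, then node(x,y) : Node(α,β). Moreover, tie : Node(α,α).

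Let φ = D₁ ∧ … ∧ D_r, with r ≥ 1, be a formula in conjunctive normal form with n variables. Let W₀ = {0,1}ⁿ, and let Wⱼ ⊆ W₀ be the set of assignments satisfying Dⱼ. Write left(x) = node(x,nil) and right(x) = node(nil,x).

For W ⊆ W₀, let spread(W,s) be the complete binary tree of depth n, built with node, that has s at the leaves in W and nil at the other leaves. Finally, let link_φ(y,z) be the list of the r+2 terms

  spread(W₀, leftʳ(y)),  spread(W₀, rightʳ(z)),  spread(Wⱼ, left^{j−1}(tie)) for 1 ≤ j ≤ r.

Below each assignment, y and z lie at the ends of two diverging paths. Each satisfied disjunction identifies these paths on one level.

**Lemma 8.** *Fix a variable typing.*

1. *If φ is satisfiable and link_φ(y,z) has a type, then y and z have a common type.*
2. *If φ is unsatisfiable and y and z have list types, then link_φ(y,z) has a type.*

**Proof.** (1) Let the type be list(ρ), let w satisfy φ, and put σ = ρ·w. By (N1), we have y : σ·0ʳ and z : σ·1ʳ, and

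  σ·0^{j−1}0 = σ·0^{j−1}1 for 1 ≤ j ≤ r.

Induction on j gives σ·1ʲ = σ·0ʲ. The case j = r is the claim.

(2) Let y : α and z : β. For each assignment w, choose j with w ∉ Wⱼ and put

  σ_w = Full_{j−1}(Node(Full_{r−j}(α), Full_{r−j}(β))).

By (N2), both leftʳ(y) and rightʳ(z) have type σ_w. So does left^{i−1}(tie) for each i ≠ j, because the two arguments of Node agree on every level except the j-th. So does nil. Hence in all r+2 trees, the term at leaf w has type σ_w. Combining the σ_w by n levels of Node gives a type common to all the trees. □

**Theorem 9.** *Fix an accessible signature that is not linear, and a program P that contains the clause X = X and violates the head condition. Then Check(P) is coNP-hard.*

**Proof.** We first describe link_φ(y,z) by a short well-typed query. In each of the r+2 trees, give the root height n+r, and let the height decrease by one from node to its arguments. Each tree has at most two distinct terms of the form node(…) or tie at each height. In the upper n levels, this is because a subtree depends only on whether the partial assignment already satisfies Dⱼ.

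Name each of these terms by a fresh variable, separately for each tree and height. Write down its defining equation, Z = tie or Z = node(A,A′), where A and A′ are names, nil, y or z. Add an equation between a fresh variable and the list of the names of the roots. Call the resulting query E(y,z).

This query has polynomial size. If y and z have the same list type α, then it is well-typed: by (N2), we may give each name of height h the type Full_h(α).

Now take a clause C = p(t₁,…,tₖ) ← B of P and types ρᵢ as in Lemma 6. Let

  Q = p(X₁,…,Xₖ), E([X₁], m_{ρ₁}), …, E([Xₖ], m_{ρₖ}),

with disjoint names in the k copies of E. This query is well-typed, with Xᵢ : ρᵢ.

Let S be the skeleton that resolves the first atom with C, leaves B unresolved, and resolves every equation with X = X. It is proper, since the defining equations are acyclic. Its node atoms are go, the atoms of C, and equations s = s. Here s ranges over the terms link_φ([tᵢ], m_{ρᵢ}) and some of their subterms.

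If φ is unsatisfiable, any typing of C types all these atoms, by Lemma 8(2). If φ is satisfiable, a typing of the node atoms would give [tᵢ] and m_{ρᵢ} a common type, by Lemma 8(1). It would thus type B and satisfy tᵢ : ρᵢ for all i, contrary to Lemma 6. Hence S is well-typed if and only if φ is unsatisfiable. □

Theorems 1, 4 and 9 together give the classification.

**Corollary 10.** *Assume P ≠ NP. For a fixed accessible signature and a fixed program containing X = X, well-typed skeletons can be recognised in polynomial time if and only if the program fulfils the head condition or the signature is linear.*

### 4.3 A Semi-generic Program

Semi-generic programs have subject reduction wrt. semi-generic queries [3, Thm. 10]. One would like to admit every query for which subject reduction holds. This can require exponential time, without any assumption from complexity theory.

Let Σ₁ have the constructors int, list and ×. Its function symbols are 0, nil, cons, pairing, and

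| Symbol | Declared type |
|---|---|
| skip | list(U), list(V) → U×V |
| twin | list(U) → U×U |
| swap | V×U → U×V |
| split | U×W, V×W → (U×V)×W |

Declare p with type (U,V) and q with type U. Let P₁ consist of the clause

  p(X,X) ← q(X).

In the terminology of [3], P₁ is semi-generic, with the second position of p body-generic and the other positions head-generic.

**Theorem 11.** *Given a well-typed atom Q over Σ₁, it is EXPTIME-complete to decide whether P₁ has subject reduction wrt. {Q}. For some ε > 0, no deterministic algorithm decides this in time O(2^{εn}) on atoms of n symbols.*

This is a counterpart of the ML bounds [9, 10]. The signature is only just outside both tractable cases: without nil, Proposition 2 applies, and without twin, Theorem 4 applies. In the proof, a proposition is represented by two types that become equal when it is derived. That device is due to Dwork, Kanellakis and Mitchell [4].

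**Proof.** There are at most two skeletons for Q, so the problem is in EXPTIME. For hardness, let L be any language decidable in time 2^{O(n)}. We map an input of length n ≥ 1, in polynomial time, to an atom of O(n) symbols for which subject reduction holds if and only if the input is not in L. Completeness then follows by padding, and the time bound by the time hierarchy theorem.

*Tests.* In this proof, σ·0 and σ·1 denote the components of a product type σ. A ground term *tests* a condition on (σ,τ) if it has type σ×τ exactly when the condition holds. Conditions include the requirement that the components mentioned exist. Thus:

- ⊤ = skip(nil,nil) tests the condition that is always true;
- I = twin(nil) tests σ = τ;
- (0,nil) tests that σ = int and τ is a list type.

If t₀ and t₁ test R₀ and R₁, then split(t₀,t₁) tests R₀(σ·0,τ) ∧ R₁(σ·1,τ). The symbol swap exchanges the roles of σ and τ. Therefore a test of R yields a test of R(σ·v, τ·w), using O(|v|+|w|) further symbols. Likewise, four tests of conditions R_{ab} yield a test of

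  ⋀_{a,b∈{0,1}} R_{ab}(σ·a, τ·b),

using a constant number of further symbols.

Iterating the last construction turns a 2ᵐ×2ᵐ matrix of tests of conditions R_{jk} into a test of ⋀_{j,k} R_{jk}(σ·j, τ·k). Indices are written with m bits, most significant first. The number of distinct new subterms is at most proportional to the number of distinct blocks obtained by repeatedly quartering the matrix.

*The computation.* Choose a deterministic one-tape machine for L and an integer c with the following properties, where N = 2^{cn} ≥ n+3. The input occupies cells 1,…,n, and the head starts on cell 1. The machine stays within cells 1,…,N−2 and halts in fewer than N steps, after which its configuration is constant. It accepts exactly if cell 1 finally holds a particular symbol acc.

Let Δ be the set of cell contents, including the state when the head is present. Let s_{tN+x} be the content of cell x at time t. Cells 0 and N−1 are always blank, so a fixed function δ satisfies

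  s_{j+N+1} = δ(sⱼ, s_{j+1}, s_{j+2}) for all j ≥ 0.

The input determines s₀,…,s_N, and it is accepted if and only if s_J = acc, where J = N(N−1)+1. Put m = 2cn, so that 2ᵐ = N².

*The conditions.* A *port* is either the symbol ∗ or a pair (ā,i) with ā ∈ Δ³ and i ∈ {0,1,2}. Code the letters of Δ and the ports by binary words of a fixed length. For an unknown type σ, write

  A(j,a) = σ·j·a·0,  B(j,a) = σ·j·a·1.

We impose three groups of conditions.

**(C1)** A(j,sⱼ) = B(j,sⱼ) for 0 ≤ j ≤ N.

**(C2)** For each ā = (a₀,a₁,a₂) and each integer j, the chain

  A(j+N+1, δ(ā)) = A(j,a₀)·(ā,0),

  B(j,a₀)·(ā,0) = A(j+1,a₁)·(ā,1),

  B(j+1,a₁)·(ā,1) = A(j+2,a₂)·(ā,2),

  B(j+2,a₂)·(ā,2) = B(j+N+1, δ(ā)).

Each equation is imposed when both of its indices lie in [0,N²).

**(C3)** A(J,acc)·∗ = int, and B(J,acc)·∗ is a list type.

For fixed ā, each line of (C2) is tested by a matrix with one test along a diagonal and ⊤ elsewhere. Such a matrix has at most three distinct blocks of each size. Condition (C1) is tested by a matrix with ⊤ off the main diagonal, whose diagonal consists of n+1 entries followed by two constant stretches. It has O(n+m) distinct blocks in all. Condition (C3) needs O(m) symbols.

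Let T be the list of these tests together with I, which forces τ = σ. Then T has O(n) distinct subterms, and its shared representation is computable in polynomial time. It has a type if and only if (C1)–(C3) have a solution σ.

*Accepted inputs give no solution.* Conditions (C1) and (C2) imply A(j,sⱼ) = B(j,sⱼ) for all j < N². This follows by induction, using the chain for j and ā = (sⱼ, s_{j+1}, s_{j+2}). If s_J = acc, it contradicts (C3).

*Rejected inputs give a solution.* Call (k,a) *true* if k ≥ 0 and sₖ = a. Put A(k,a) = B(k,a) = int for k ≥ N². For k = N²−1,…,0 in turn, we define A(k,a) and B(k,a) as complete product trees, by choosing their two components at each port. We maintain that A(k,a) = B(k,a) whenever (k,a) is true.

Consider the port (ā,i) of (k,aᵢ), and let j = k−i. The types

  α = A(j+N+1, δ(ā)),  β = B(j+N+1, δ(ā))

are already defined. Let h be the least element of {0,1,2} such that (j+h, a_h) is not true. If there is none, then (j+N+1, δ(ā)) is true, so α = β, and we take h = 0. Give the port the components

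  (α,α) if i < h,  (α,β) if i = h,  (β,β) if i > h.

Since h depends only on j and ā, this satisfies (C2).

Give the port ∗ of (J,acc) the components (int, list(int)), and fill all remaining positions with int. The pair (J,acc) is not true. Hence every true pair has equal components at all its ports, which maintains the invariant and gives (C1). Assembling these types yields a solution σ.

*The query.* Name the distinct tests occurring in T, and T itself, by variables X₁,…,X_ℓ. Let dᵢ be the definition of Xᵢ. It is one of ⊤, I, (0,nil), swap(Xⱼ), split(Xⱼ,Xₖ), or a list of variables. Put

  Q = p((X₁,…,X_ℓ), (d₁,…,d_ℓ)).

Giving every variable the type int×int types each dᵢ. The two arguments of p are typed independently, so Q is well-typed.

The only resolution step turns both arguments into a ground tuple consisting of T and subterms of T. Thus subject reduction holds if and only if T has a type, that is, if and only if the input is rejected. □

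The resolvent is q applied to the same tuple. The theorem therefore also holds for the operational notion of subject reduction in [3].

## 5 What Is Lost by Using Type Skeletons?

One might hope that a program rejected by the test of [3] can always be rewritten cheaply so as to pass it. This fails already for integers, lists and pairs. Assume s : int → int, and abbreviate (m,(x,y)) by ⟨m,x,y⟩.

**Example 3.** For n ≥ 1, define

  b₀ = [⟨[0], nil, nil⟩],  b_{j+1} = [⟨nil, bⱼ, bⱼ⟩],

  c₀ = [⟨[nil], nil, nil⟩],  c_{j+1} = [⟨nil, cⱼ, cⱼ⟩],

  a₀ = nil,  a_{k+1} = [⟨nil, aₖ, aₖ⟩, ⟨nil, bₙ, cₙ⟩].

Let P₂ be the following program. The positions holding counters are declared int, and the other positions are declared with distinct parameters.

```
big(N,T)          <- mk(N,N,b0,c0,T).
mk(s(J),N,B,C,T)  <- mk(J,N,[<nil,B,B>],[<nil,C,C>],T).
mk(0,N,B,C,T)     <- top(N,B,C,nil,T).
top(s(K),B,C,A,T) <- top(K,B,C,[<nil,A,A>,<nil,B,C>],T).
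top(0,B,C,A,A).
```

Its clauses are well-typed. For the query Qₙ = big(sⁿ(0),T), it computes T = aₙ in 2n+3 steps.

**Theorem 12.** *P₂ has subject reduction wrt. {Qₙ | n ≥ 1}. On the other hand, let P be any program over any extension of the signature. There is a constant c > 0 such that every derivation of P that computes T = aₙ for Qₙ, and whose type skeleton is proper, has at least c·2ⁿ steps.*

**Proof.** For a binary word w of length 2n+1, put ρ_w = list(int). For shorter words, put

  ρ_w = list(μ_w × (ρ_{w0} × ρ_{w1})),

where μ_w = list(list(int)) if w = v1v′ with |v′| = n, and μ_w = list(int) otherwise.

Induction on j shows that bⱼ : ρ_{v0v′} and cⱼ : ρ_{v1v′} whenever |v| < n and |v′| = n−j. Induction on k then shows that aₖ : ρ_v whenever |v| = n−k. Every argument of a node atom is one of these terms, a numeral, or the answer variable. The arguments are typed independently, so P₂ has subject reduction wrt. the Qₙ.

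Now let ρ be any type of aₙ. For a type σ = list(μ×(σ₀×σ₁)), write σ·0 = σ₀ and σ·1 = σ₁, and call μ the *mark* of σ. Let v = v₁…vₙ be a binary word and let 1 ≤ i ≤ n.

The type ρ·v₁…vᵢ is a type of bₙ if vᵢ = 0, and of cₙ if vᵢ = 1. Descending n further levels, we find that the mark of ρ·v·0ⁱ is list(int) if and only if vᵢ = 0. Hence ρ·v determines v, and ρ has at least 2ⁿ distinct subterms.

A derivation of P with ℓ ≥ 1 steps has a type skeleton of size O(ℓ), since the most general type of go ← Qₙ does not depend on n. Suppose that the type skeleton has an MGU Θ. By Theorem 1, aₙ has a type τΘ with τ in the type skeleton. Unification only merges subterms [12], so every subterm of τΘ is τ′Θ for some subterm τ′ of the type skeleton. Thus 2ⁿ = O(ℓ). □

The bound covers the head condition, semi-genericity, and every other condition that works by making type skeletons proper. The example also explains why the algorithm of Theorem 4 does not construct types. It accepts these derivations in polynomial time, although every type of their answers has exponential size even with sharing.

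## 6 Conclusion

We have compared the type skeletons of [3] with the property they approximate. Three conclusions can be drawn.

- For linear signatures, the test can be made exact at polynomial cost. The exact test admits derivations that are exponentially shorter than any admitted by type skeletons.
- For accessible signatures that are not linear, and programs defining equality, the head condition is the precise limit of efficient exact testing, unless P = NP. A single semi-generic clause can already force exponential time.
- For accessible signatures, subject reduction wrt. all queries is decidable, being equivalent to the head condition. The undecidability of subject reduction conjectured in [3] can therefore arise only with restricted queries or other signatures.

Theorem 4 concerns one skeleton at a time. It does not decide subject reduction for a recursive program, where infinitely many skeletons may have to be considered. We also leave open which complexities between coNP and EXPTIME occur in Theorem 9, and how to classify signatures that are not accessible.
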